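# Random Points Preserve the Weights of All Sparse Polynomials, and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

*Saraf and Yekhanin proved that $O(k)$ random points suffice for noisy interpolation of $k$-sparse polynomials over $\mathbb F_q$ when the monomials are known and the degree is at most $q/2$. We ask what random points do when only the number of terms is known. Fix $\epsilon>0$. We show that over every finite field, with high probability, $O(k\log^2k)$ random points of $\mathbb F_q^*$ preserve the relative Hamming weights of all $k$-sparse polynomials up to a factor $1\pm\epsilon$. The monomials and the degree are arbitrary, and the bound does not depend on $q$. Over prime fields, and in characteristic at least $k^8$, the bound improves to $O(k\log k)$, which is optimal when $k$ divides $q-1$.*

*The proof shows that the zero set of a sparse polynomial can be guessed approximately, with a probability independent of the field size. The theorem has the following consequences.*

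- *Over every finite field, $O(k\log^2k)$ random points determine all $k$-sparse polynomials of degree below $q-1$. For every $\delta$ at once, the same points tolerate any fraction of errors below $(1-\epsilon)\delta/2$ for degree at most $(1-\delta)(q-1)$. Recovery is information-theoretic.*
- *A cyclic code over $\mathbb F_q$ with length dividing $q-1$ and $s$ random zeros has distance $\Omega(s/\log^2s)$ with high probability, whatever its length.*

## 1 Introduction

A polynomial with at most $k$ terms and degree below $q-1$ is determined by its values at $2k$ consecutive powers of a generator of $\mathbb F_q^*$ [2]. Kaltofen and Pernet [14] studied these points in the presence of errors. Without further assumptions, unique decoding from them is limited to an $O(1/k)$ fraction of errors.

Saraf and Yekhanin [20] used random points instead. They fix a set of $k$ monomials of degree at most $(1-\delta)q$ and show that $O_\delta(k)$ random points tolerate a $\delta/16$ fraction of errors. Their proof needs both hypotheses. Fixing the monomials makes the code linear, and a union bound over all sets of monomials brings back a factor $\log q$. The degree bound supplies the distance. Without it the relative distance can be $1/k$, and their argument then uses at least $k^2$ points.

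In this paper we drop both hypotheses and ask for a stronger conclusion. Is there a number of random points, depending on $k$ alone, on which *every* $k$-sparse polynomial has about the same relative weight as on $\mathbb F_q^*$?

We show that there is, and that it is nearly linear. For relative error $\epsilon$, it is enough to take
$$O\big(\epsilon^{-2}k\log k\log(k/\epsilon)\big)$$
points over any finite field. If $q$ is prime or the characteristic is at least $k^8$, then $O(\epsilon^{-2}k\log(k/\epsilon))$ points are enough. When $k$ divides $q-1$, one needs $(1-o(1))k\ln k$ points. We know of no published bound independent of $q$ for random points and unknown monomials. For one fixed set of monomials and constant $\delta$, the bound of [20] remains smaller than ours.

In the language of [17, 5], a uniform sample sparsifies the non-linear code of all $k$-sparse polynomials. The general bounds in those papers depend on the field size or the block length.

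### 1.1 Cyclic codes and Fourier matrices

Our theorem holds for a finite cyclic group of roots of unity in any field. Read in the transposed direction, it says that any $k$ columns of a randomly row-sampled Fourier matrix are independent. Over a finite field this bounds the distance of a random cyclic code.

Over $\mathbb C$ it shows that $O(k\log k)$ random rows suffice for $\mathbb Z_N$, for every $N$. For prime $N$ any $k$ distinct rows suffice, by Chebotarev's theorem [21]. For general $N$, the restricted isometry bound of Haviv and Regev [11], which also gives stability, uses $O(k\log^2k\log N)$ rows. It is essential that the group is cyclic: for $\mathbb Z_2^n$ and a wide range of $k$, one needs $\Omega(k\log k\log(2^n/k))$ rows [4].

### 1.2 The technique

Along a geometric progression, a sparse polynomial becomes a sequence $\sum_jc_j\alpha_j^n$. We treat the $\alpha_j$ as unknowns. Zeros in a short stretch of the sequence give equations whose degree does not depend on $q$, so Bézout's inequality limits the number of components of the solution set.

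A component of positive dimension gives an exponential sum over a function field with many zeros. We show that such a sum breaks into pieces that vanish separately. We learn the pieces, and then merge them using rarer and rarer zeros. The expensive merges are those that rely on rare zeros, and a random sample is correspondingly unlikely to hit those zeros.

Several ingredients come from earlier work.

- Growing a basis one random point at a time is the technique of [20].
- Bézout's inequality was applied to random test sets by Heintz and Schnorr [13].
- Counting codewords by weight before applying the Chernoff bound follows Karger [15].
- Lemma 1 is a uniform version of the Wronskian argument for function fields [6, 10] and of Derksen's Frobenius argument [9].
- Lemma 8 is a local relative of the known link between many roots and large cosets [8, 3, 16].

In small characteristic, Derksen's argument needs exponentially long stretches. Lemma 2 addresses this using the Kneser theorem for codes of Mirandola and Zémor [19].

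### 1.3 Organization

Section 3 treats exponential sums over function fields. Section 4 shows how to guess the zero set of a sparse polynomial. Section 5 proves the main result (Theorem 13) and derives the applications.

## 2 Notation

- $\mathbb F$ is an algebraically closed field of characteristic $p\ge0$, and $\zeta\in\mathbb F^*$ has order $N$. We assume $k\ge2$. Logarithms are binary, and constants in $O(\cdot)$ are absolute from here on.
- A *$k$-sparse function* is $f(x)=\sum_{a\in D}c_a\zeta^{ax}$ on $\mathbb Z_N$, where $D\subseteq\mathbb Z_N$, $1\le|D|\le k$, and all $c_a\in\mathbb F^*$. We call $D$ its *spectrum*. For $B\subseteq D$, $f_B$ is the sum over $B$.
- $\mu$ is the uniform measure on $\mathbb Z_N$, $Z(f)$ is the zero set of $f$, and $\mathrm{wt}(f)=1-\mu(Z(f))$. For a multi-set $S$, $\mathrm{wt}_S(f)$ is the fraction of $S$ outside $Z(f)$. Intersections with $S$ count multiplicities.
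- For vectors, $\alpha^n$ and $x*y$ are taken coordinatewise, and $c_B$ is $c$ with the coordinates outside $B$ set to zero. For subspaces, $V*V'$ is the span of the products and $V_B=\{c_B:c\in V\}$.
- $V$ *splits* along a partition if $V_B\subseteq V$ for every part $B$. It is *indecomposable* if it splits along no nontrivial partition of its coordinates. It has *full support* if no coordinate vanishes on all of $V$.
- We are in the *tame case* if $p=0$, $p\ge k^8$, or $N\le k^8$. This always holds when $\zeta$ lies in a prime field. We put $\ell=1$ in the tame case and $\ell=\log k$ otherwise.

If $\alpha$ has $\kappa$ distinct nonzero coordinates, then any $\kappa$ consecutive powers $\alpha^n$ are independent, by Vandermonde. In particular $\mathrm{wt}(f)\ge1/|D|$.

Varieties are affine and irreducible. We use Bézout's inequality in the following form [12]. A hypersurface of degree $r$ not containing $Y$ meets $Y$ in components of dimension $\dim Y-1$ and total degree at most $r\deg Y$. Hence a finite set cut out of $Y$ by equations of degree at most $r$ has at most $r^{\dim Y}\deg Y$ points.

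## 3 Exponential sums over function fields break into pieces

Let $K\supseteq\mathbb F$ be a field, let $\alpha\in(K^*)^\kappa$ with $\kappa\le k$, and let $Z$ be a set of integers. Put
$$W(Z)=\{c\in K^\kappa:\langle c,\alpha^n\rangle=0\text{ for all }n\in Z\}.$$
This space is unchanged by scaling $\alpha$, and its formation commutes with extending $K$. Indices $i,j$ are in the same *class* if $\alpha_i/\alpha_j\in\mathbb F$. We call $n\in Z$ *exceptional* if $\langle c_B,\alpha^n\rangle\ne0$ for some $c\in W(Z)$ and some class $B$.

Write $E_{ij}$ for the entries of the reduced echelon basis of a subspace $V$, where $i$ is a pivot and $j$ is not. Then $V$ is indecomposable exactly when the nonzero $E_{ij}$ connect all coordinates. It is defined over a subfield exactly when all $E_{ij}$ lie in that subfield. The entries for $x*V$ are $E_{ij}x_j/x_i$. For $p>0$ and $Q$ a power of $p$, this gives the following fact.

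$(\star)$ *Suppose $V$ is indecomposable, $p\nmid b-b'$, and both $\alpha^b*V$ and $\alpha^{b'}*V$ are defined over the subfield $K^Q$ of $Q$-th powers. Then all ratios $\alpha_j/\alpha_i$ lie in $K^Q$, and $V$ is defined over $K^Q$.*

We write $Z_b=Z\cap(b+Q\mathbb Z)$. The space $\alpha^b*W(Z_b)$ is defined over $K^Q$, because the vectors $\alpha^{n-b}$ cut it out.

**Lemma 1** *Let $Z\subseteq[0,L)$. The number of exceptional elements is at most $k^4\sqrt L$ if $p=0$ or $p\ge k^8$, and at most $k^{O(k)}\sqrt L$ for every $p$.*

**Proof:** We first show, by induction on $\kappa$, that the exceptional elements have at most $(\kappa-1)k^3$ distinct images in $\mathbb F$. If there is one class, nothing is exceptional. Otherwise assume $\alpha_1=1$ and $K=\mathbb F(\alpha)$. This field is finitely generated and transcendental over $\mathbb F$, so it has a nonzero $\mathbb F$-derivation $\partial$. The values $\omega_j=\partial\alpha_j/\alpha_j$ are not all equal.

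Let $z$ be an indeterminate with $\partial z=0$, and put $\nabla c=\partial c+z\,\omega*c$. Fix a nonzero $c\in W(Z)$. Differentiation shows that for $n\in Z$, each $\nabla^ic$ evaluated at $z=n$ is orthogonal to $\alpha^n$. The $K(z)$-span $V$ of these vectors is $\nabla$-stable and has a basis $c,\dots,\nabla^{r-1}c$.

Comparing pivot coordinates, $\nabla$ multiplies the echelon row of $V$ with pivot $i$ by $z\omega_i$. Thus
$$\partial E_{ij}=z(\omega_i-\omega_j)E_{ij}.$$
For nonzero $E\in K(z)$, the degree of $\partial E/E$ in $z$ is at most zero. So $E_{ij}=0$ unless $\omega_i=\omega_j$, and $V$ splits along the level sets $B$ of $\omega$.

The basis $c,\dots,\nabla^{r-1}c$ has a nonzero $r\times r$ minor of degree below $k^2$. By Cramer's rule, this minor times $c_B$ is a $K[z]$-combination of the basis. Hence $\langle c_B,\alpha^n\rangle=0$ for each $n\in Z$ that is not a root of the minor. Doing this for a basis of $W(Z)$ discards at most $k^3$ images. Each level set is a union of classes, so induction applied to the level sets and the remaining integers proves the claim. This settles $p=0$.

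Let $p>0$, $Q=p$ and $T=\lceil\log_pL\rceil$. An exceptional element of $Z$ is exceptional in its $Z_b$. The substitution $n=b+pn'$ replaces $\alpha$ by $\alpha^p$, which has the same classes. By iteration, at most $k^{4T}$ residues modulo $p^T$ contain exceptional elements. For $p\ge k^8$ this is at most $k^4\sqrt L$.

Finally let $p<k^8$. If $Z$ has an exceptional element, then $W(Z)$ has an indecomposable summand whose coordinate set meets two classes. Let $K'$ be generated over $\mathbb F$ by the ratios $\alpha_j/\alpha_i$ on that set. If $W(Z_b)=W(Z)$ for two residues $b$, then $(\star)$ over $K'$ gives $K'=K'^p$. This is impossible for a finitely generated transcendental extension.

So at each base-$p$ digit of an exceptional element, all choices but one increase $\dim W$. There are at most $k$ increases. The count is therefore at most $\sum_{i\le k}\binom Tip^i\le(1+Tp)^k\le k^{O(k)}\sqrt L$. ■

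The next lemma shows that $\dim W$ grows faster when $\alpha$ has many parameters. We need the following result [19, Lemma 2.10 and Theorem 3.3]. If $V,V'\subseteq K^\kappa$ have full support, then $V*V'$ is a direct sum of indecomposable spaces on the parts of a partition $\mathcal P$, and
$$\dim V*V'\ge\dim V+\dim V'-|\mathcal P|.\tag1$$

**Lemma 2** *Let $p>0$, and let $Q\ge4k^4$ be a power of $p$. Suppose $\mathbb F(\alpha)$ has transcendence degree $d$ and $W=W(Z)$ has full support. Then one of the following holds.*

1. *For at least half of the residues $b$ modulo $Q$, $\dim W(Z_b)>\dim W+d/24$.*
2. *There are at least $d/2$ disjoint nonempty sets $B$ such that, for at least half of the residues $b$, all the spaces $W_B$ lie in $W(Z_b)$.*

**Proof:** Assume $K=\mathbb F(\alpha)$, put $e=d/24$, and suppose the first statement fails. Then there are $b\not\equiv b'\pmod p$ such that $W$ has codimension at most $e$ in both $W(Z_b)$ and $W(Z_{b'})$.

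Let $\Omega$ be spanned by the all-ones vector and the vectors $\omega=(\partial\alpha_j/\alpha_j)_j$, where $\partial$ ranges over the $\mathbb F$-derivations of $K$. For $c\in W$, differentiation gives $\partial c+b\,\omega*c\in W(Z_b)$, and likewise for $b'$. Subtracting, we get $\Omega*W\subseteq W(Z_b)+W(Z_{b'})$. So $\dim\Omega*W\le\dim W+2e$.

Let $\mathcal P$ be the partition associated with $\Omega*W$, and put $W^+=\bigoplus_{B\in\mathcal P}W_B$. The product of $\bigoplus_B\Omega_B$ and $W^+$ is again $\Omega*W$. Applying (1) to these two spaces yields
$$\dim W^+/W\le2e,\qquad\sum_{B\in\mathcal P}(\dim\Omega_B-1)\le2e.\tag2$$

Choose a union $X$ of at most $2e$ parts with $W+W^+_X=W^+$. For a part $B$ outside $X$, let $V_{b,B}$ be the projection to $B$ of the vectors of $W(Z_b)$ supported on $X\cup B$. It contains $W_B$. Vectors witnessing $V_{b,B}\ne W_B$ for different $B$ are independent modulo $W$. So at most $e$ parts have such a witness, and the same holds for $b'$.

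Call a part $B$ outside $X$ *regular* if $\dim\Omega_B=1$ and $V_{b,B}=V_{b',B}=W_B$. At most $6e$ parts are not regular. For regular $B$, the space $W_B=(\Omega*W)_B$ is indecomposable, and both $\alpha^b*W_B$ and $\alpha^{b'}*W_B$ are defined over $K^Q$. By $(\star)$, $W_B$ is defined over $K^Q$, and all $\alpha_j$ with $j\in B$ are $K^Q$-multiples of one of them, say $\beta_B$.

The differentials of the $\alpha_j$ have rank $d$. By (2), those in parts that are not regular have rank at most $8e$. So there is a set $I$ of at least $d-8e$ regular parts whose $\beta_B$ have independent differentials. Such elements are $p$-independent [18, §26], and hence generate an extension of $K^Q$ of degree $Q^{|I|}$.

By (2) again, there is a union $X'$ of at most $2e$ regular parts such that $W_B\subseteq W+W^+_{X'}$ for all regular $B$. The field $K'=K^Q(\beta_B:B\subseteq X')$ contains every $\alpha_j$ with $j\in X'$, and has degree at most $Q^{2e}$ over $K^Q$. The degrees $Q_B=[K'(\beta_B):K']$ divide $Q$ and satisfy $\prod_{B\in I}Q_B\ge Q^{|I|-2e}$. Therefore $Q_B\ge\sqrt Q$ for at least $|I|-4e\ge d/2$ parts.

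Fix such a part, and a vector $g$ from a basis of $W_B$ with entries in $K^Q$. There is a $g'$ supported on $X'$ with $g-g'\in W$. For $n\in Z$, the value $\langle g,\alpha^n\rangle=\langle g',\alpha^n\rangle$ lies in $\beta_B^nK'$. It also lies in the $K'$-span of the at most $k$ coordinates of $g'$.

Powers $\beta_B^n$ with distinct residues modulo $Q_B$ are independent over $K'$. So this value vanishes outside at most $k$ residues modulo $Q_B$. There are at most $k$ vectors $g$ in total, so we exclude at most a $k^2/\sqrt Q\le1/2$ fraction of the residues modulo $Q$. ■

## 4 The zero set of a sparse function can be guessed

This section builds random procedures that know $\mathbb F,\zeta,k$ and their stated parameters, but not the function $f$. A procedure may abort. To *guess* an object is to choose it uniformly from the stated finite range. We bound success probabilities by following the runs in which all choices are right.

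**Lemma 3** *Let $v_n$, $n\in Z\subseteq[0,L)$, be vectors in a space of dimension at most $k$, and let $\theta>0$. There is a set $Z^*\subseteq Z$ with $|Z\setminus Z^*|\le k\theta L$ whose span $U$ has the following property: every proper subspace of $U$ omits $v_n$ for at least $\theta L$ indices $n\in Z^*$.*

**Proof:** Choose $U$ to maximize $|\{n\in Z:v_n\in U\}|-\theta L\dim U$, and let $Z^*$ be the set counted. Compare $U$ with the whole space and with its own subspaces. ■

Consequently, an independent subset of $Z^*$ that is $r$ elements short of a basis is completed to a basis inside $Z^*$ by $r$ random indices with probability at least $\theta^r$.

Now let $v_n(t)$, $n\in[0,L)$, be vectors of at most $k$ polynomials of degree at most $L$. Let $Y$ be a variety, and let $R$ be a set of indices whose vectors are independent over $\mathbb F(Y)$. We say that $n$ is *implied* on $Y$ if $v_n$ lies in their $\mathbb F(Y)$-span.

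If $n$ is not implied, we can *cut* $Y$ with $n$. Take a maximal minor of the rows $R\cup\{n\}$ that is nonzero on $Y$. Replace $Y$ by a component $Y'$ of the zero set of this minor in $Y$, chosen with probability $\deg Y'/(kL\deg Y)$. These probabilities sum to at most one by Bézout's inequality.

**Lemma 4** *There is a procedure, given $Y$, $R$ and the $v_n$, with the following property. Let $0<\theta\le1$. Suppose $R$ is independent on a subvariety $T\subseteq Y$, and every element of $Z^*$ is implied on $T$. Then with probability at least*
$$\frac{(\theta/2kL)^{\dim Y-\dim T}}{2\deg Y}$$
*it outputs a variety containing $T$ on which fewer than $\theta L$ elements of $Z^*$ are not implied.*

**Proof:** With probability $1/2$ output $Y$. Otherwise cut with a random $n$ and repeat. If $Y$ is not yet acceptable, then with probability at least $\theta$ the index $n$ lies in $Z^*$ and is not implied. The minor then vanishes on $T$, so some component contains $T$. Induction on $\dim Y$ gives the bound, since the degree of that component cancels. ■

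We also use *specialization*. If $R$ is independent at a point $t^*\in Y$, then Cramer's rule gives a basis of its kernel over $\mathbb F(Y)$ that is regular at $t^*$ and evaluates to a basis of the kernel there. So a linear equation with polynomial coefficients that holds on the first kernel holds, at $t^*$, on the second.

### 4.1 Improving a guess

**Definition 5** *A skeleton $\sigma$ is a list of pairs $(B_i,W_i)$, $1\le i\le m$, where the $B_i\subseteq\mathbb Z_N$ are nonempty, $\sum|B_i|\le k$, and $W_i\subseteq\mathbb F^{B_i}$ is a subspace. Its size is $\Phi(\sigma)=m+\sum\dim W_i$. Its zero set $Z(\sigma)$ consists of the $x$ with $\sum_{b\in B_i}g_b\zeta^{bx}=0$ for all $i$ and all $g\in W_i$.*

*The skeleton fits $f$ if the spectrum of $f$ is a disjoint union of translates $a_i+B_i$ with $(c_{a_i+b})_{b\in B_i}\in W_i$. In that case $Z(\sigma)\subseteq Z(f)$, and the defect of $\sigma$ is $\mu(Z(f)\setminus Z(\sigma))$.*

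The translations $a_i$ are not part of the skeleton. This is what allows it to be guessed at a cost independent of $N$.

**Lemma 6** *Let $\sigma$ have $m$ pairs and let $0<\rho\le1/k$. Assume that $m=1$, or $p=0$, or $p\ge k^8$, or $\rho\le k^{-k}$. There is a procedure, given $\sigma$ and $\rho$, that outputs a skeleton $\sigma'$ with at most $m$ pairs and has the following property. If $\sigma$ fits $f$ with defect at least $\rho$, then for some integer $\Delta\ge1$,*
$$\Pr\big[\sigma'\text{ fits }f,\ Z(\sigma')\supseteq Z(\sigma),\ \Phi(\sigma')=\Phi(\sigma)-\Delta\big]\ge\rho^{C_1\Delta},$$
*where $C_1$ is an absolute constant.*

**Proof:** Put $\theta=\rho/4k$. Choose $L=\rho^{-O(1)}$ so that Lemma 1 gives fewer than $\theta L/2$ exceptional elements. When $m=1$ there will be a single class, so this condition is not needed.

Pick $y\in\mathbb Z_N$ at random. With probability at least $\rho/2$, we have $y+n\in Z(f)\setminus Z(\sigma)$ for at least $\rho L/2$ indices $n\in[0,L)$. Fix such a $y$. For $t\in\mathbb F^m$ define functionals on $\bigoplus W_i$ by
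$$v_n(t):\ g\mapsto\sum_it_i^n\sum_{b\in B_i}g_{i,b}\,\zeta^{b(y+n)}.$$
Put $t_i^*=\zeta^{a_i}$ and $c^*_{i,b}=\zeta^{a_iy}c_{a_i+b}$. Then $v_n(t^*)$ sends $c^*$ to $f(y+n)$, and $v_n(t^*)=0$ exactly when $y+n\in Z(\sigma)$.

Apply Lemma 3 to the $v_n(t^*)$ with $f(y+n)=0$. It loses at most $\rho L/4$ indices, so $r=\dim U\ge1$. Let $\mathcal P$ be the finest partition of the $m$ pairs along which $U$ splits. Let $T$ be the linear space of all $t$ for which $t_i/t_i^*$ is constant on each part. Then $v_n(t)\in U$ for all $t\in T$ and $n\in Z^*$.

Guess $r$ and pick $r$ random indices. With probability at least $\theta^r/k$ they form a basis $R\subseteq Z^*$ of $U$. Run Lemma 4 from $\mathbb F^m$ with parameter $\theta/2$, and suppose it succeeds with output $Y\supseteq T$.

We claim that $Y=T$. Let $\mathcal P'$ put $i$ and $j$ together when $t_i/t_j$ is constant on $Y$. It refines $\mathcal P$. Apply Lemma 1 to the elements $t_i\zeta^b$ of $\mathbb F(Y)$ and the implied indices. For all but fewer than $\theta L$ indices $n\in Z^*$, the functional $v_n$ kills every $\mathcal P'$-component of every vector in the kernel of $R$. By specialization the same holds at $t^*$. These indices still span $U$, by Lemma 3. So the kernel of $U$, and hence $U$, splits along $\mathcal P'$. Thus $\mathcal P'=\mathcal P$ and $Y=T$.

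From $Y$ the procedure reads off $\mathcal P$ and the differences $a_i-a_j$ within each part. For a part $I$ with first element $j$, it outputs
$$B_I=\bigcup_{i\in I}(a_i-a_j+B_i),\qquad W_I=\Big\{g\in\bigoplus_{i\in I}W_i:\sum_{b\in B_I}g_b\zeta^{b(y+n)}=0\text{ for }n\in R\Big\}.$$
Multiplying the $i$-th component by $\zeta^{a_iy}$ identifies $\bigoplus W_I$ with the kernel of $U$, which contains $c^*$. So the new skeleton fits $f$, its zero set contains $Z(\sigma)$, and its size has dropped by $\Delta=r+m-|\mathcal P|$.

Given $y$, all this happens with probability $\rho^{O(\Delta)}$. As $y$ varies, $\Delta$ takes at most $2k$ values, and we choose the most frequent one. ■

Suppose that $m=1$, $p=0$ or $p\ge k^8$. Repeat this procedure, stopping with probability $1/2$ before each round. By induction on $\Phi$, a skeleton $\sigma$ that fits $f$ becomes, with probability at least $\rho^{O(\Phi(\sigma))}$, one of no larger size that fits $f$ with defect below $\rho$. We call this *refinement*.

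### 4.2 The first guess

Let $f$ have exactly $\kappa$ terms, and let $\lambda$ be a unit modulo $N$. Put $\alpha^*_a=\zeta^{a\lambda}$ and $\chi^*=\prod_a(z-\alpha_a^*)$. Identify monic polynomials $\chi$ of degree $\kappa$ with points of $\mathbb F^\kappa$. Let $v_n(\chi)$ be the coefficient vector of $z^n\bmod\chi$. Its entries have degree at most $n$.

For $E\subseteq[0,2\kappa)$, consider the sequences $u_0,\dots,u_{2\kappa-1}$ supported on $E$ whose Hankel matrix $(u_{i+j})_{i,j<\kappa}$ is invertible. Each satisfies a unique recurrence of order $\kappa$. By Cramer's rule its coefficients are ratios of forms of degree $\kappa$ with a common denominator. Let $Y_E$ be the closure of the set of characteristic polynomials of these recurrences. If nonempty it is irreducible, and Bézout's inequality gives
$$\dim Y_E\le|E|,\qquad\deg Y_E\le k^{|E|}.\tag3$$
If $2\kappa$ consecutive terms of $f(y+\lambda n)$ vanish outside the positions $E$, then $\chi^*\in Y_E$. Indeed, their Hankel matrix is a product of two Vandermonde matrices and an invertible diagonal matrix.

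For a variety $Y\ni\chi^*$, let $\tilde Y$ be a component through $\alpha^*$ of its preimage in the space of ordered roots. It has the same dimension as $Y$, and $Y$ determines it up to a permutation of coordinates. Its coordinate functions $\alpha_a$ are distinct and nonzero. On $\tilde Y$, a Vandermonde change of basis turns $v_n$ into $\alpha^n$, so Section 3 applies.

We note two simple facts.

**(A)** If $\chi^*$ divides $z^P-1$ and $P$ is known, then $\chi^*$ can be guessed from $Y$ with probability at least $1/(P^{\dim Y}\deg Y)$. This is because the equations $v_P=v_0$ cut out a finite set.

**(B)** Suppose the spectrum is known up to translation and $\kappa\,\mathrm{wt}(f)\le h$. Then with probability $k^{-O(h)}$ we can guess a one-pair skeleton of size $O(h)$ that fits $f$. Pick $y$ at random. With probability at least $1/2$, at most $2h$ of the values $f(y),\dots,f(y+\kappa-1)$ are nonzero. Guess which they are, and impose vanishing at the other points.

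**Lemma 7** *In the tame case, for each integer $1\le h\le k$ there is a procedure with the following property. For every $k$-sparse $f$ with $\mathrm{wt}(f)\le h/k$, with probability at least $k^{-O(h)}$ it outputs a skeleton of size $O(h)$ that fits $f$. If $N\le k^8$, the output has one pair.*

**Proof:** Guess $\kappa$ and take $\lambda=1$. Suppose first that $N\le k^8$. Some $2\kappa$ consecutive values of $f$ include at most $2h$ nonzero ones. Guess their positions $E$, and apply (A) with $P=N$, followed by (B).

Otherwise put $\theta=k^{-2}$, and choose a multiple $L=k^{O(1)}$ of $2\kappa$ with $k^4\sqrt L<\theta L/2$. For random $y$, with probability at least $1/2$, at most $2hL/k$ of the values $f(y+n)$, $n<L$, are nonzero. Apply Lemma 3 to the $v_n(\chi^*)$ with $f(y+n)=0$. Then $Z^*$ omits at most $3hL/k$ elements of $[0,L)$.

So some block of $2\kappa$ consecutive indices has a set $E$ of at most $6h$ positions outside $Z^*$. Guess the block and $E$. The first half of the block contains at least $\kappa-6h$ independent elements of $Z^*$. Complete them at random to a basis $R$ of $U$. Run Lemma 4 from $Y_E$, with $T=\{\chi^*\}$ and parameter $\theta/2$. By (3), everything succeeds with probability $k^{-O(h)}$.

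Let $Y$ be the output. As in Lemma 6, Lemma 1 and specialization show that the kernel of the vectors $(\alpha^*)^n$, $n\in R$, splits along the classes of $\tilde Y$. The constant ratios on $\tilde Y$ reveal a translate $B$ of each class. Output these sets with the spaces $\{g\in\mathbb F^B:\sum_bg_b\zeta^{b(y+n)}=0\text{ for }n\in R\}$.

The kernel contains $(c_a\zeta^{ay})_a$, so this skeleton fits $f$. Its spaces are nonzero and have total dimension $\kappa-|R|\le6h$. ■

### 4.3 Small characteristic

Here Lemma 1 is too weak for the first guess. We use Lemma 2 instead, together with two more lemmas. The first shows that a short sum with many zeros has periodic pieces.

**Lemma 8** *Let $\alpha\in(\mathbb F^*)^\kappa$ have distinct coordinates, with $\kappa\le k$, and let $0<\eta\le1/k$. Put $M=\eta^{-C_2(1+\delta\kappa)}$ for a suitable absolute constant $C_2$. Suppose $L\ge M$ and $\langle c,\alpha^n\rangle\neq0$ for at most $\delta L$ indices $n\in[0,L)$. Then there is an integer $1\le P\le M$ such that, at all but $\eta L$ of the zeros $n\in[0,L)$, we have $\langle c_B,\alpha^n\rangle=0$ for every level set $B$ of $\alpha^P$.*

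**Proof:** Apply Lemma 3 with $\theta=\eta/k$ to the vectors $\alpha^n$ at the zeros, so that $U\subseteq c^\perp$. Put $r=\lceil8(\delta+\eta)\kappa\rceil$. Call $j\in[0,L/2)$ good if $[j,j+\kappa)$ has at most $r$ elements outside $Z^*$. By Markov's inequality at least $3L/8$ values of $j$ are good.

Consider the following experiment. Delete a guessed set of at most $r$ integers from $[0,\kappa)$. Add a guessed number, at most $r$, of random integers from $(-L,L)$. Output the span of the corresponding powers of $\alpha$.

For each good $j$, the output is $\alpha^{-j}*U$ with probability at least
$$1/M_0:=(\kappa+1)^{-r}(r+1)^{-1}(\theta/2)^r.$$
So the good $j$ give at most $M_0$ distinct spaces. Choose $C_2$ so that $M\ge4M_0$. Then two good values at distance $P\le4M_0$ give the same space, that is, $\alpha^P*U=U$. Hence $U$ splits along the level sets $B$ of $\alpha^P$, and $(\alpha^n)_B\in U\subseteq c^\perp$ for all $n\in Z^*$. ■

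**Lemma 9** *Let $\Gamma\subseteq\mathbb Z_N$. Choose $y\in\mathbb Z_N$ and a unit $\lambda$ uniformly and independently. The density of $\{n:y+\lambda n\in\Gamma\}$ in $[0,L)$ has mean $\mu(\Gamma)$ and variance at most $3L^{-1/4}$.*

**Proof:** By Parseval's identity it suffices to bound $\mathbb E\,|L^{-1}\sum_{n<L}\xi^n|^2$, where $\xi$ is a random primitive complex root of unity of some order $r>1$. We use $\varphi(r)\ge\sqrt{r/2}$.

The sum of this square over all $r$-th roots other than $1$ is $r\Pr[r\mid n-n']-1\le r/L$, where $n,n'$ are uniform in $[0,L)$. For $r\le L^{3/2}$ this gives the bound $\sqrt2L^{-1/4}$.

If $r>L^{3/2}$ and $n\ne n'$, then $\xi^{n-n'}$ is a random primitive root of some order $r'>\sqrt L$. Its mean has modulus at most $1/\varphi(r')\le\sqrt2L^{-1/4}$. The terms $n=n'$ add $1/L$. ■

Call a sparse function $g$ *$\eta$-tight* if $\mu(Z(g)\setminus Z(g_B))\ge\eta$ for every nonempty proper subset $B$ of its spectrum.

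**Lemma 10** *Let $0<p<k^8$ and $0<\eta\le k^{-2}$, and let $\kappa,h\le k$ be positive integers. There is a procedure with the following property. For every $\eta$-tight $g$ with $\kappa$ terms and $\mathrm{wt}(g)\le h/\kappa$, with probability at least $\eta^{O(h\log k)}$ it outputs a translate of the spectrum of $g$.*

**Proof:** Translate the spectrum $D$ so that $0\in D$, and put $\delta=h/\kappa$. Apply Lemma 8 to $g$ with parameter $\eta/2$ and with $L$ a large multiple of $N$. By tightness there is only one level set. So some $P_0\le\eta^{-O(h)}$ satisfies $\zeta^{aP_0}=1$ for all $a\in D$.

*Choice of a progression.* Let $Q=k^{O(1)}$ be the least power of $p$ that is at least $4k^4$. For $5\le d\le20h$, and a large constant $C_3$, put
$$\tau_d=\lceil800h/d\rceil,\quad M_d=(8/\eta)^{C_2(1+4h/d)},\quad L_d=Q^{\tau_d}\kappa\lceil M_d/\eta\rceil^{C_3}.$$
Then $L_d=\eta^{-O(h/d)}$, and $L_d$ grows as $d$ decreases. Split $[0,L_d)$ into progressions $I_b$ according to the residue $b$ modulo $Q^{\tau_d}$.

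Pick $y$ and a unit $\lambda$ at random. Call $I_b$ *balanced* if the following holds for every $P\le M_d$ and every coset $\Gamma$ of $P\mathbb Z_N$: the density in $I_b$ of the $n$ with $y+\lambda n\in Z(g)\cap\Gamma$ is within $\eta/4M_d$ of $\mu(Z(g)\cap\Gamma)$.

Since $Q$ is a unit modulo $N$, Lemma 9 and Chebyshev's inequality show that $I_b$ is unbalanced with probability at most $1/1000k$. By Markov's inequality, with probability at least $1/2$ both of the following hold, and we assume them from now on.

- For every $d$, at least $9/10$ of the $I_b$ are balanced.
- The set $E$ of $n\in[0,2\kappa)$ with $g(y+\lambda n)\ne0$ has size at most $20h$.

Call $n\ge0$ a zero if $g(y+\lambda n)=0$. We use $\chi^*$ and $v_n$ from Section 4.2.

*Claim. Let $Y\ni\chi^*$ have dimension $d\in[5,20h]$, and let $R$ be a set of zeros that is independent at $\chi^*$. Then at least $\eta L_d/100$ zeros in $[0,L_d)$ are not implied on $Y$.*

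Suppose otherwise, and let $Z$ be the set of implied zeros in $[0,L_d)$. Call $b$ *typical* if $I_b$ is balanced and the zeros outside $Z$ have density at most $\eta/10$ in it. At least $8/10$ of the $b$ are typical.

For typical $b$, the complement of $Z$ has density at most $2\delta$ in $I_b$. So some $\kappa$ consecutive terms of $I_b$ include at most $2h$ elements outside $Z$. Working over $\mathbb F(\tilde Y)$, Vandermonde gives
$$\dim W(Z\cap I_b)\le2h.\tag4$$

The space $W(Z)$ contains the kernel of $R$, which has full support by specialization. Reveal the base-$Q$ digits of a random $b$ one at a time. At step $i=0,1,\dots$, apply Lemma 2 to $\alpha^{Q^i}$ and the part of $Z$ in the current residue class, reindexed. With conditional probability at least $1/2$, the next digit realizes one of the two conclusions of that lemma.

Since $\tau_d\ge40$, comparison with a binomial variable shows that at least $\tau_d/4$ digits do so, for at least $9/10$ of the $b$. Fix such a $b$ that is also typical. By (4), these digits cannot all increase the dimension by more than $d/24$. So the second conclusion occurs. It gives a nonempty $B\subseteq D$ with $|B|\le2\kappa/d<\kappa$ and $W(Z)_B\subseteq W(Z\cap I_b)$. By specialization, $g_B(y+\lambda n)=0$ on $Z\cap I_b$.

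Apply Lemma 8 to $g_B$ along $I_b$, with parameters $2\delta$ and $\eta/8$. We obtain $P\le M_d$ and a nonempty level set $B'\subseteq B$. As $\lambda Q^{\tau_d}$ is a unit, $\zeta^{aP}$ is constant on $B'$. So $Z(g_{B'})$ is a union of cosets of $P\mathbb Z_N$.

Hence $Z(g)\setminus Z(g_{B'})$ is a union of at most $M_d$ sets $Z(g)\cap\Gamma$. Its density along $I_b$ is at most $\eta/10+\eta/8$. Since $I_b$ is balanced, its measure is below $\eta$. This contradicts tightness and proves the claim.

*The procedure.* Guess $E$, and start with $Y=Y_E$ and $R=[0,\kappa)\setminus E$. While $d=\dim Y\ge5$, pick a random $n\in[0,L_d)$ and toss a coin to decide whether to add $n$ to $R$ or to cut with $n$. When $\dim Y\le4$, guess $P_0$ and apply (A). The polynomial $\chi^*$ and the unit $\lambda$ determine $D$.

By the claim, $n$ is a zero that is not implied with probability at least $\eta/100$. If $v_n$ is independent of $R$ at $\chi^*$, the right move is to add it. Otherwise the minor vanishes at $\chi^*$, and the right move is to cut and keep a component through $\chi^*$.

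A run of right moves has at most $20h$ additions and at most one cut in each dimension. The degrees of successive varieties cancel, as in Lemma 4. So the success probability is at least
$$\frac{\eta^{O(h)}}{\deg Y_E}\prod_{d=5}^{20h}\frac1{kL_d}\ \ge\ \eta^{O(h+\sum_{d\le20h}h/d)}\ \ge\ \eta^{O(h\log k)}.\qquad■$$

**Theorem 11** *For every integer $1\le h\le k$ and every $0<\rho\le1/k$ there is a procedure with the following property. For every $k$-sparse $f$ with $\mathrm{wt}(f)\le h/k$, with probability at least $\rho^{O(h\ell)}$ it outputs a skeleton of size $O(h)$ that fits $f$ with defect at most $\rho$. If $N\le k^8$, the output has one pair.*

**Proof:** In the tame case, use Lemma 7 and refinement.

Otherwise put $\eta=\rho/2k$. Starting from $f$, repeatedly replace a sum $g$ that is not $\eta$-tight by $g_B$ and $g-g_B$, where $B$ violates tightness. Each step reduces the measure of the common zero set by less than $\eta$. We end with tight sums $g_1,\dots,g_m$ whose common zero set omits measure at most $\rho/2$ of $Z(f)$. In particular $\mathrm{wt}(g_i)\le2h/k$.

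Let $g_i$ have $\kappa_i$ terms, and put $h_i=\lceil\kappa_i\mathrm{wt}(g_i)\rceil$. Since $\kappa_i\mathrm{wt}(g_i)\ge1$, we have $m\le\sum h_i\le4h$. So we can guess $m$ and all $\kappa_i,h_i$ with probability $k^{-O(h)}$.

For each $i$, apply Lemma 10, then (B), then refinement of the one-pair skeleton to defect $\eta$. Concatenate the results. The size is $O(h)$, the defect is at most $\rho/2+m\eta\le\rho$, and the success probability is at least $\rho^{O(h\log k)}$. ■

## 5 Random restrictions preserve the weights of all sparse functions

Let $S$ consist of $s$ independent uniform points of $\mathbb Z_N$. A skeleton accounts for all but a small measure of $Z(f)$. However, $f$ may be chosen after $S$, so we must also bound the number of sample points among the remaining zeros.

**Lemma 12** *Let $s\ge10k$ and $0<\rho_*\le s^{-10}$. Let $\sigma$ be a skeleton to which Lemma 6 applies for every $\rho\le\rho_*$. There is a function $X(\sigma)\ge1$ of $S$, with $\mathbb E\,X(\sigma)\le s$, such that whenever $\sigma$ fits $f$ with defect at most $\rho_*$,*
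$$|S\cap(Z(f)\setminus Z(\sigma))|\le O(\Phi(\sigma))+\frac{2\log X(\sigma)}{\log(1/\rho_*)}.$$

**Proof:** Let $\rho$ range over the powers of $1/2$ that are at most $\rho_*$. For each $\rho$, let $\sigma'$ be the output of Lemma 6, and put $A=Z(\sigma')\setminus Z(\sigma)$. Call the output *valid* if $Z(\sigma')\supseteq Z(\sigma)$, $\mu(A)\le2\rho$ and $\Phi(\sigma')<\Phi(\sigma)$. Define recursively
$$X(\sigma)=1+\sum_\rho\rho\ \mathbb E_{\sigma'}\Big[\mathbf 1_{\rm valid}\ \rho^{-|S\cap A|/2}\,X(\sigma')\Big].$$

Expand this as a sum over paths of length at most $2k$. Apart from the factors $\rho^{-|S\cap A|/2}$, the paths of each length have total weight at most one. Along a path the sets $A$ are disjoint. So the product of these factors has expectation over $S$ at most $(1+4k\sqrt{\rho_*})^s\le2$. Hence $\mathbb E\,X(\sigma)\le2(2k+1)\le s$.

Fix $f$ and $S$, and put
$$u(\sigma)=|S\cap(Z(f)\setminus Z(\sigma))|-(2C_1+2)\Phi(\sigma).$$
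If $u(\sigma)>0$ the defect is positive. Let $\rho$ be the largest power of $1/2$ not exceeding it. We show by induction on $\Phi$ that $X(\sigma)\ge\rho^{-u(\sigma)/2}$, which implies the lemma.

Every successful output $\sigma'$ of Lemma 6 is valid and has no larger defect. So $X(\sigma')\ge\rho^{-u(\sigma')/2}$: this follows by induction if $u(\sigma')>0$, and from $X\ge1$ otherwise. Also $|S\cap A|+u(\sigma')=u(\sigma)+(2C_1+2)\Delta$. Therefore
$$X(\sigma)\ge\rho^{1+C_1\Delta}\,\rho^{-u(\sigma)/2-(C_1+1)\Delta}\ge\rho^{-u(\sigma)/2}.\qquad■$$

**Theorem 13** *There is an absolute constant $C$ such that the following holds for all $\mathbb F$, $N$, $k\ge2$ and $0<\epsilon<1$. Let $\ell=1$ if $p=0$, $p\ge k^8$ or $N\le k^8$, and $\ell=\log k$ otherwise. Suppose $s\ge2$ and*
$$s\ge C\epsilon^{-2}\,\ell\,k\log s.$$
*Then with probability at least $1-1/s$, every $k$-sparse function $f$ satisfies*
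$$(1-\epsilon)\,\mathrm{wt}(f)\le\mathrm{wt}_S(f)\le(1+\epsilon)\,\mathrm{wt}(f).$$

**Proof:** Fix $h\le k$ and consider the $f$ with $\lceil k\,\mathrm{wt}(f)\rceil=h$. They satisfy $h/2k\le\mathrm{wt}(f)\le h/k$.

Put $J=0$ in the tame case and $J=\lceil\log k\rceil$ otherwise. For $0\le j\le J$, let $\rho_j=s^{-10\cdot2^j}$, and let $\sigma_j$ be an independent output of Theorem 11 with parameter $\rho_j$. There is a positive integer $H=O(h\ell)$ such that, for each $f$, the skeleton $\sigma_j$ succeeds with probability at least $\rho_j^H$. Lemma 12 applies to $\sigma_J$ with $\rho_*=\rho_J$, because $\rho_J\le k^{-k}$ outside the tame case.

We define $J+2$ bad events, none of which refers to $f$.

1. The set $A=\mathbb Z_N\setminus Z(\sigma_0)$ has $\mu(A)\ge h/2k$, and $|S\cap A|$ differs from $\mu(A)s$ by more than $\epsilon\mu(A)s/4$.
2. For a given $j<J$, the set $Z(\sigma_{j+1})\setminus Z(\sigma_j)$ has measure at most $\rho_j$ and contains at least $8H$ points of $S$.
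3. $X(\sigma_J)>\rho_J^{-2H}$.

Assign to these events the thresholds $\rho_0^H$, $(\rho_j\rho_{j+1})^H$ and $\rho_J^H$. For fixed skeletons, their probabilities over $S$ are at most
$$2\exp(-\epsilon^2hs/96k),\qquad(s\rho_j)^{8H},\qquad s\rho_J^{2H},$$
by the Chernoff bound, the union bound and Markov's inequality respectively. For large $C$, each is at most $s^{-5}$ times its threshold.

Apply Markov's inequality again. Except for a set of $S$ of probability $2(J+2)^2s^{-5}$, each bad event has probability over the skeletons at most its threshold divided by $2(J+2)$. Summed over all $h$, the excluded $S$ have probability at most $1/s$.

Fix any other $S$ and any $f$, and condition every $\sigma_j$ on success for $f$. By independence, each bad event now has probability at most $1/(2J+4)$. So there are successful skeletons for which no bad event occurs.

The set $Z(f)\setminus Z(\sigma_0)$ is covered by $Z(f)\setminus Z(\sigma_J)$ and the sets $Z(\sigma_{j+1})\setminus Z(\sigma_j)$, each of which has measure at most $\rho_j$. By Lemma 12, the number of points of $S$ in it is at most
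$$8HJ+O(h)+4H=O(h\ell\log s)\le\epsilon\,\mathrm{wt}(f)\,s/4.$$
The complement of $Z(\sigma_0)$ has measure between $\mathrm{wt}(f)$ and $\mathrm{wt}(f)+\rho_0\le(1+\epsilon/4)\mathrm{wt}(f)$. The sample estimates this measure within a factor $1\pm\epsilon/4$. Subtracting the points just counted gives the theorem. ■

The following coupon collector example is standard in compressed sensing [7, 1]. It shows that the dependence on $k$ is optimal in the tame case.

**Proposition 14** *Suppose $k$ divides $N$, and let $\gamma>0$ be fixed. If $s\le(1-\gamma)k\ln k$, then with probability tending to one as $k\to\infty$, some $k$-sparse function vanishes on $S$.*

**Proof:** With this probability $S$ misses some residue $x_0$ modulo $k$. The function $\sum_{j<k}\zeta^{j(N/k)(x-x_0)}$ is nonzero only on that residue class. ■

### 5.1 Noisy interpolation with unknown monomials

Following [20], we call $S$ a *$\nu$-noisy interpolating set* for a family of polynomials if the values on $S$ identify a member of the family despite any $\nu|S|$ errors.

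**Theorem 15** *Let $q$ be a prime power, $k\ge2$ and $0<\epsilon<1$. There is an $s=O(\epsilon^{-2}k\log k\log(k/\epsilon))$, and for prime $q$ an $s=O(\epsilon^{-2}k\log(k/\epsilon))$, such that a random multi-set $S$ of $s$ points of $\mathbb F_q^*$ has the following property with probability at least $1-1/s$.*

*Let $\delta>0$, and take any family of $k$-sparse polynomials whose members pairwise differ on at least a $\delta$ fraction of $\mathbb F_q^*$. Then $S$ is a $\nu$-noisy interpolating set for this family for every $\nu<(1-\epsilon)\delta/2$. This applies to all $k$-sparse polynomials of degree at most $(1-\delta)(q-1)$, and, with $\delta=1/2k$, to all $k$-sparse polynomials of degree below $q-1$.*

**Proof:** Let $\zeta$ generate $\mathbb F_q^*$, and apply Theorem 13 with $2k$ in place of $k$ to the differences of members. The two special cases follow from the degree bound on the number of roots and from $\mathrm{wt}(f)\ge1/2k$. ■

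### 5.2 Random cyclic codes

**Theorem 16** *Let $F$ be a field containing an element $\zeta$ of order $N$, and let $S$ consist of $s\ge2$ random elements of $\mathbb Z_N$. With probability at least $1-1/s$, every nonzero word of the cyclic code*
$$\Big\{c\in F^N:\sum_ac_a\zeta^{ax}=0\text{ for all }x\in S\Big\}$$
*has Hamming weight $\Omega(s/\log^2s)$. If $F$ is a prime field or has characteristic zero, the bound is $\Omega(s/\log s)$.*

**Proof:** A nonzero word of weight at most $k$ defines a $k$-sparse function with $\mathrm{wt}_S(f)=0$. Apply Theorem 13 with $\epsilon=1/2$. ■

## 6 Conclusions

We have shown that a nearly linear number of random points preserves the weights of all sparse polynomials, over every finite field and for every degree. Three questions remain.

- In small characteristic, our upper bound $O(k\log^2k)$ is a factor $\log k$ above the lower bound. The loss comes from the harmonic sum in Lemma 10. We do not know whether it is necessary.
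- Theorem 15 guarantees uniqueness but gives no efficient decoder.
- Our sets are random. It would be interesting to construct weight-preserving sets of size $\mathrm{poly}(k)$ explicitly, even given a generator of $\mathbb F_q^*$.
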